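# Multi-Message Private Information Retrieval: How Much Must the Servers Read?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Multi-message Private Information Retrieval (MPIR), a user retrieves $D$ of $K$ messages from non-colluding servers that hold uncoded copies of a dataset. The scalar-linear scheme of Wang, Heidarzadeh, and Sprintson uses $D+1$ servers and downloads at most $D+1$ messages' worth of data. We study the *access* of such protocols: the expected total amount of data that the servers read, divided by the size of the dataset. Each query determines which messages are read. For fixed $D$ and $K\to\infty$, we show that the access of that scheme tends to $(D+1)(1-(D+1)^{-1/D})$. No protocol with as many servers and the same limiting rate, linear or not, does better. We then determine what additional download can save. If $r\mid D$ and $r\le D/r+1$, we find the exact limiting minimum access for $D/r+1$ servers and download $D+r$, and we approach it with scalar-linear protocols over large fields. For fixed $r$ and large $D$, this minimum is about $(\ln D)/r$, and more servers cannot lower it. Finally, for $D\to\infty$, any $K\ge 2D$, and unrestricted numbers of servers, we find to first order the extra download needed for any fixed access $\rho>1$. When $K/D\to\infty$, the optimal download is $D+(1+o(1))\ln D/(\rho-1-\ln\rho)$.

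## I. Introduction

Private Information Retrieval (PIR) [1] allows a user to obtain part of a replicated dataset while no single server learns which part. Its download cost has been studied for one desired message [2], [3], for several desired messages [4]–[7], and for restricted families of demands [8].

This work concerns the multi-message problem (MPIR) of Banawan and Ulukus [4], with $N$ servers, $K$ messages, and $D$ desired messages. Its capacity tends to $1-1/N$ as $K\to\infty$. Wang, Heidarzadeh, and Sprintson [5] showed that, for $N=D+1$ and $D\mid K$, the capacity is achievable without splitting messages. They extended this in [6] to $N=DL+1$ servers and $L$ subpackets per message.

These schemes are meant to be cheap to implement, so it is natural to ask how much data they make the servers read. We call this amount, summed over all servers and measured in copies of the dataset, the *access*. With uncoded storage the access is at least $1$, as observed by Beimel, Ishai, and Malkin [9]. For $D=1$, the capacity-achieving scheme of [3] meets this bound.

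The closest earlier study of rate versus access is that of Zhang *et al.* [10], who give single-message constructions with coded storage. For several messages, batch codes [11], [12] and hashing [13] amortize the servers' work. In particular, the hashing method of [13] has constant access, at the price of a constant-factor increase in download and a small failure probability. Lower bounds for batch retrieval with client preprocessing appear in [14]. We know of no earlier bound showing that a high rate forces the access above $1$.

We prove such bounds for arbitrary protocols with uncoded storage, and we match them with linear protocols. For $K\to\infty$, the schemes of [5] and [6] have the least access possible for their number of servers and their limiting rate. For [5], this access grows like $\ln D$. It drops quickly once the rate is relaxed. For large $D$ and $K/D$, downloading $D+2$ messages instead of $D+1$ roughly halves it. For any constant access above $1$, it is necessary and sufficient to download $\Theta(\ln D)$ extra messages, and we determine the leading constant.

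Two opposing constraints explain this behavior. A long answer is costly, because the user must also download the interference that it contains. A short answer computed from a small part of the dataset is also costly, because privacy forces that part to contain too few desired messages some of the time.

## II. Problem Setup

We write $[i]=\{1,\dots,i\}$ and $x^+=\max\{x,0\}$, and $\mathrm{Bin}(D,p)$ denotes a binomial random variable.

Each of $N$ servers stores the messages $X_1,\dots,X_K$ in uncoded form. A message consists of $L$ *blocks*, and the $KL$ blocks are independent and uniform over $\mathbb F_q^m$. A block is the unit of reading, and entropies are measured in blocks. The setting of [5] is $L=1$.

The demand's index set $W$ is a uniformly random $D$-subset of $[K]$. The demand $X_W$ consists of
$$M:=DL$$
blocks. The user sends a discrete query $Q_n$ to server $n$, and $(W,Q_1,\dots,Q_N)$ is independent of the messages. The query $Q_n$ specifies a set $S_n$ of blocks and a function of those blocks. The server reads $S_n$ and returns the value $A_n$ of that function. A protocol must satisfy two conditions:

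- *Privacy:* each $Q_n$ is independent of $W$.
- *Recoverability:* $W$, the queries, and the answers determine $X_W$.

The *excess download* and the *access* are
$$\Delta:=\sum_n H(A_n\mid Q_n)-M,\qquad \rho:=\frac1{KL}\sum_n\mathbb E|S_n|.$$
The rate is $M/(M+\Delta)$. For our constructions, the stated download bounds also hold for the expected length of the uncompressed answers.

A protocol is *linear* if its answers are $\mathbb F_q$-linear combinations of blocks, and *scalar-linear* if in addition $L=1$. Our lower bounds do not assume linearity. In particular, a server may split a block after reading it.

For fixed $D$ and $L$, let $\rho^*(N,r)$ be the infimum of $\liminf_{K\to\infty}\rho$ over all sequences of $N$-server protocols, with any $q$ and $m$, such that $\limsup_{K\to\infty}\Delta\le r$. Define $\rho^*(\infty,r)$ in the same way, except that the number of servers is arbitrary and may depend on $K$.

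## III. Main Results

For real $0\le x\le D$, define
$$\psi_x(p):=\mathbb E\big(x-\mathrm{Bin}(D,p)\big)^+\quad(0\le p\le1),$$
and set $\psi_x(p):=0$ for $p>1$. Given $N\ge L+1$, put $r:=M/(N-1)\le D$. This is the excess download at the limiting capacity $1-1/N$. The function $\psi_r$ decreases strictly from $r$ to $0$ on $[0,1]$, so there is a unique $p^*\in(0,1)$ with
$$\psi_r(p^*)=\frac rN.\tag{1}$$

**Theorem 1.** *Let $N\ge L+1$ and $r=DL/(N-1)$. Then*
$$\rho^*(N,r)\ge \frac{Np^*}{L}.\tag{2}$$
*If $r$ is an integer and $r\le N$, then equality holds. In that case, for every $\varepsilon>0$, every sufficiently large $q$ (independent of $K$), and every $K\ge D$, some linear protocol has $\Delta\le r$ and $\rho\le Np^*/L+\varepsilon$.*

*For $N=DL+1$, the minimum equals $\frac NL(1-N^{-1/D})$, and the schemes of [5] and [6] attain it as $K\to\infty$.*

Theorem 1 uses the fewest servers that permit a limiting excess download of $r$. The next result shows that, for large demands, nothing is gained from more servers, from unequal answer lengths, or from time-sharing.

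**Theorem 2.** *For all integers $r,L\ge1$ there is a $D_0$ such that the following holds. If $D\ge D_0$, $r\mid DL$, and $N=DL/r+1$, then*
$$\rho^*(\infty,r)=\frac{Np^*}{L}.$$
*As $D\to\infty$ with $r$ and $L$ fixed, this quantity is $(1+o(1))(\ln D)/r$.*

Our last result allows $r$ to grow and $K/D$ to stay bounded. For $0\le\theta\le\frac12$ and $a\ge1$, define
$$h_\theta(a):=\int_1^a\frac{a-t}{t(t-\theta)}\,dt.$$
Then $h_0(a)=a-1-\ln a$, and for $\theta>0$,
$$h_\theta(a)=\Big(\frac a\theta-1\Big)\ln\frac{a-\theta}{a(1-\theta)}-\ln a.\tag{3}$$

**Theorem 3.** *Let $D\to\infty$, and let the positive integers $K,L,r$ depend on $D$, with $K\ge2D$, $\ln(DL)=o(D)$, and $r=O(\ln(DL))$. Define $\rho_0>1$ by*
$$r\,h_{D/K}(\rho_0)=\ln(DL).\tag{4}$$

*(i) Every protocol with $\Delta\le(1+o(1))r$, on any number of servers, has $\rho\ge(1-o(1))\rho_0$.*

*(ii) Over every field of size $q\ge3\rho_0$, there is a linear protocol on $\lceil DL/r\rceil+3$ servers with $\Delta\le r+o(1)$ and $\rho\le(1+o(1))\rho_0$.*

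**Remark 1.** Take $L=1$, $K\ge 2D$, and a fixed access budget $\rho>1$. Apply Theorem 3 with $r=\lceil(1\pm\varepsilon)\ln D/h_{D/K}(\rho)\rceil$ and let $\varepsilon\to0$. The minimum download, in messages, is
$$D+(1+o(1))\frac{\ln D}{h_{D/K}(\rho)}.$$
Scalar-linear protocols achieve it with $O(D/\ln D)$ servers, over a field whose size depends only on $\rho$.

**Remark 2.** The savings concern reading, not arithmetic, since a block that is read may enter $r$ linear combinations. We do not determine whether (2) is tight when $r>N$ or $r$ is not an integer, and we do not give an explicit $D_0$.

## IV. Proof of Theorem 1

### A. Proposed Scheme

Assume that $r$ is an integer and $r\le N$. A query is an $r\times KL$ matrix with one column per block, and the server reads the blocks whose columns are nonzero. Given $W$, we write such a matrix as $(U,V)$, where $V$ consists of the $M$ columns of the demand.

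As in [15], [3], [5], all servers receive the same interference part $U$. Here, however, no single answer needs to reveal the interference. The user can assemble it from several answers whose demand parts have deficient rank.

Let $\Gamma$ be the group of $M\times M$ matrices generated by permutations of the demand messages, permutations of the blocks within a message, and nonzero scalings of blocks. The scheme uses two lemmas, proved in Section IV-B.

**Lemma 1.** *There are jointly distributed $Z_1,\dots,Z_N$, each with the law of $\min\{r,\mathrm{Bin}(D,p^*)\}$, whose sum is always $M$.*

**Lemma 2.** *Let $q\ge3$. For $n\in[N]$, let $\Pi_n$ project $\mathbb F_q^r$ onto its first $r_n$ coordinates. Let $V_n$ be an $r\times M$ matrix with at most one nonzero column per message, and let $V_n'$ consist of some of its nonzero columns. Suppose that $V_1',\dots,V_N'$ have $M$ columns in total, and that*
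$$\Pi_n(u+V_n'x_n)=0\quad(n\in[N])\tag{5}$$
*has only the zero solution $(u,x_1,\dots,x_N)$. Then there are $g_1,\dots,g_N\in\Gamma$ such that*
$$\Pi_n(u+V_ng_nx)=0\quad(n\in[N])\tag{6}$$
*has only the zero solution $(u,x)$.*

Lemma 2 holds for arbitrary positive integers $N$ and $r$. In this section, every $r_n$ equals $r$.

Fix $p\in(p^*,1)$ and define a law $\nu$ on queries as follows. Select each message independently with probability $p$. In each selected message, give one uniformly chosen block a uniform column from $\mathbb F_q^r$. All other columns are zero. Under $\nu$, the parts $U$ and $V$ are independent.

As $q\to\infty$, the rank of $V$ converges in law to $\min\{r,\mathrm{Bin}(D,p)\}$. Also, $\mathbb P(\mathrm{Bin}(D,p)\ge k)>\mathbb P(\mathrm{Bin}(D,p^*)\ge k)$ for $1\le k\le r$. Hence, for all large $q$, the rank of $V$ stochastically dominates $Z_n$. Fix such a $q\ge3$. This choice does not involve $K$.

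**Step 1:** The user draws $Z_1,\dots,Z_N$ as in Lemma 1. For each $n$, the user draws a matrix $V_n^0$ with the law of $V$, coupled so that $\operatorname{rank}V_n^0\ge Z_n$, and marks $Z_n$ independent columns of it.

Since $\sum_n(r-Z_n)=r$, the set $[r]$ splits into disjoint sets $J_n$ of sizes $r-Z_n$. The user picks $G_n\in GL_r(\mathbb F_q)$ mapping the span of the marked columns onto $\{u:u_j=0\text{ for all }j\in J_n\}$. With one independent uniform $G\in GL_r(\mathbb F_q)$, the user sets $V_n:=GG_nV_n^0$.

Let $V'_n$ consist of the marked columns of $V_n$. In any solution of (5), the vector $G^{-1}u$ vanishes on every $J_n$. Thus $u=0$, and then every $x_n=0$. So Lemma 2 provides $g_1,\dots,g_N$. The user independently draws $U$ from its law under $\nu$ and a uniform $g\in\Gamma$, and sends
$$Q_n:=(U,\;V_ng_ng).\tag{7}$$

**Step 2:** Server $n$ returns the $r$ blocks $A_n=UX_{[K]\setminus W}+V_ng_n\,gX_W$.

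**Step 3:** By (6), the answers determine $UX_{[K]\setminus W}$ and $gX_W$. The user solves for them and inverts $g$.

We now check privacy. Fix $W$. The matrix $GG_n$ is uniform and independent of $V_n^0$, and the law of $V$ is invariant under left multiplication by $GL_r(\mathbb F_q)$. So $(U,V_n)$ has law $\nu$. Similarly, $g_ng$ is uniform on $\Gamma$ and independent of $(U,V_n)$, and $\nu$ is invariant under $\Gamma$. So $Q_n$ has law $\nu$, which does not depend on $W$.

The download is $Nr=M+r$ blocks, and $\rho\le Np/L$. Taking $p$ close to $p^*$ proves achievability.

**Example.** Let $D=4$, $L=1$, and $N=3$, so that $r=2$. Equation (1) becomes $(1-p^*)^3(1+p^*)=\frac13$, which gives $p^*\approx0.377$. Up to order, $(Z_1,Z_2,Z_3)$ equals $(2,2,0)$ with probability $3(1-p^*)^4\approx0.453$, and $(2,1,1)$ otherwise. For $W=\{1,2,3,4\}$, the simplest answers of the second kind are as follows, where $I_1,I_2$ are the two interference combinations.

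| Server 1 | Server 2 | Server 3 |
|---|---|---|
| $I_1+X_1$ | $I_1+X_3$ | $I_1$ |
| $I_2+X_2$ | $I_2$ | $I_2+X_4$ |

The user learns $I_2$ from server 2 and $I_1$ from server 3, and then decodes the demand. The download is six messages, and the access can be made arbitrarily close to $3p^*\approx1.13$. The scheme of [5] downloads at most five messages and has limiting access about $1.66$.

### B. Proofs of the Lemmas

Lemma 1 is a complete-mixability statement in the sense of Wang and Wang [16]. Its combinatorial core is a fractional form of the perfect packing theorem of Coffman *et al.* [17], for which we include a short proof.

*Proof of Lemma 1.* Represent an integer partition by the vector that counts its parts of each size. Let $\mathcal C_k$ be the convex cone generated by the partitions of $k$. A nonzero nonnegative vector $v$ lies in $\mathcal C_k$ exactly when some random partition of $k$ has mean vector $kv/\sum_y yv_y$.

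We claim that the indicator vector $\mathbf 1_{[j]}$ lies in $\mathcal C_k$ for $0\le j\le k$. We use induction on $j+k$, the case $j=0$ being trivial.

- If $k\ge2j$, then $\mathbf 1_{[j]}\in\mathcal C_j\cap\mathcal C_{k-j}$ by induction. Joining the two random partitions proves the claim.
- If $k<2j$, add the vectors of the partitions $(y,k-y)$ for $k-j\le y\le j$, dropping zero parts. The sum is twice the indicator of $\{k-j,\dots,j\}\setminus\{0\}$. If $k=j$, we are done. Otherwise the remainder $\mathbf 1_{[k-j-1]}$ lies in $\mathcal C_k$ by induction.

Now let $Y=(r-\mathrm{Bin}(D,p^*))^+$, and put $v_y=N\,\mathbb P(Y=y)$ for $y\in[r]$. By (1),
$$r-Dp^*\le\mathbb EY=r/N\le1.$$
Thus $Dp^*\ge r-1$, so the binomial probabilities are nondecreasing on $\{0,\dots,r-1\}$. This gives $v_1\ge\dots\ge v_r$, and the claim shows that $v\in\mathcal C_r$.

Since $\sum_y yv_y=r$, some random partition of $r$ has mean vector $v$. It has at most $r\le N$ parts. Pad it with zeros to length $N$ and permute it uniformly. The resulting $Y_1,\dots,Y_N$ each have the law of $Y$ and sum to $r$. Take $Z_n=r-Y_n$. ∎

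*Proof of Lemma 2.* List the demand blocks cyclically: the first block of each message, then the second block of each, and so on. Cut the list into $N$ consecutive intervals, the $n$th as long as the number of columns of $V_n'$. Each interval has length at most $D$, so its blocks lie in distinct messages. Hence a permutation in $\Gamma$ moves the columns of $V_n'$ onto the $n$th interval.

After these permutations, multiply column $k$ of $V_n$ by an indeterminate $c_{n,k}$, and consider the coefficient matrix of (6). Setting $c_{n,k}=1$ on the $n$th interval and $c_{n,k}=0$ elsewhere gives the system (5). So some minor of order $r+M$ is a nonzero polynomial.

Each $c_{n,k}$ occurs in only one column of the coefficient matrix, so this polynomial has degree at most one in each variable. Since $|\mathbb F_q^\times|\ge2$, it is nonzero at a point whose coordinates are all nonzero. These scalings and the permutations define the $g_n$. ∎

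### C. Converse

The next two lemmas apply to every protocol. For a realization of $W$ and the queries, define the following quantities, with entropies taken over the messages only:
$$b_n:=H(A_n),\qquad e_n:=I(A_n;X_W),\qquad \delta:=\sum_n b_n-M.$$
Let $z_n$ be the number of demand blocks in $S_n$. Note that $b_n$ is a function of $Q_n$, and that $\mathbb E\delta=\Delta$.

**Lemma 3.** *Every realization satisfies*
$$\sum_n(b_n-z_n)^+\le\delta,\tag{8}$$
$$b_n\le\delta+e_n\quad\text{for all }n.\tag{9}$$
*Moreover, $\mathbb Ee_n\le\mathbb Eb_n/\lfloor K/D\rfloor$. If $K\ge2D$, then also $\sum_n\mathbb Ee_n\le\Delta$.*

*Proof.* Let $A$ be the tuple of answers, and put $d_n=H(A_n\mid X_{[K]\setminus W})\le\min\{b_n,z_n\}$. Recoverability gives $M\le H(A\mid X_{[K]\setminus W})\le\sum_n d_n$. Hence $\sum_n(b_n-d_n)\le\delta$, which implies (8). As in the converses of [2], [4], recoverability also gives
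$$M+\delta\ge H(A)=M+H(A\mid X_W)\ge M+b_n-e_n,$$
which is (9).

By privacy, $W$ is uniform given $Q_n$. For $\lfloor K/D\rfloor$ disjoint demands $W_i$, independence of the messages gives $\sum_iI(A_n;X_{W_i})\le b_n$. Averaging over such families proves the first bound on $\mathbb Ee_n$.

For disjoint demands $W,W'$, we have $I(A_n;X_W)\le I(A_n;X_{[K]\setminus W'})$. Averaging over such pairs gives $\mathbb Ee_n\le\mathbb E(b_n-d_n)$. Summing over $n$ proves the second bound. ∎

**Lemma 4.** *Fix $Q_n$, and let $s=|S_n|$. If $s\le K$, then for all $x\ge0$,*
$$\mathbb E[(x-z_n)^+\mid Q_n]\ge\mathbb E\big(x-|W\cap[s]|\big)^+.\tag{10}$$
*For every $s$ and all $0\le x\le D$,*
$$\mathbb E[(x-z_n)^+\mid Q_n]\ge\psi_x(s/K)-xD^2/K.\tag{11}$$

*Proof.* Suppose that $s\le K$ and that $S_n$ contains $k\ge2$ blocks of message $i$. Then it contains no block of some message $j$. Move one block from $i$ to $j$. Demands that contain both or neither of $i,j$ are unaffected. Pair the other demands by exchanging $i$ and $j$. In each pair, the values of $z_n$ change from $(t+k,t)$ to $(t+k-1,t+1)$ for some $t$. By convexity, the expectation does not increase. Repeating this step proves (10).

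Sampling $D$ messages with replacement produces a repetition with probability at most $D^2/K$. So (10) implies (11) for $s\le K$. For $s>K$, (11) is trivial. ∎

Now fix $N$, let $r=M/(N-1)$, and let $K\to\infty$ with $\limsup\Delta\le r$. By Lemma 3, $\mathbb Ee_n\to0$. The quantities $u_n:=\delta+e_n-b_n$ are nonnegative, and
$$\sum_nu_n=(N-1)(\delta-r)+\sum_ne_n.$$
Taking expectations shows that $\mathbb Eu_n\to0$. The same identity then gives $\mathbb E|\delta-r|\to0$, and hence $\mathbb E|b_n-r|\to0$.

The function $\psi_r$ is convex on $[0,1]$, because its second derivative is $D(D-1)$ times an average of second differences of $k\mapsto(r-k)^+$. It decreases to $\psi_r(1)=0$, so its extension by zero is also convex. By (8), (11), and Jensen's inequality,
$$r\ge\sum_n\mathbb E(r-z_n)^+-o(1)\ge N\psi_r(L\rho/N)-o(1).$$
Comparing with (1) gives $\liminf L\rho/N\ge p^*$, which proves (2).

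### D. Access of the Earlier Schemes

For $N=DL+1$ we have $r=1$, and (1) gives $p^*=1-N^{-1/D}$.

In [5] and [6], the queries are the row vectors $(U,0),(U,V_1),\dots,(U,V_M)$, assigned to the servers in uniformly random order. Every $V_i$ is nonzero, and each query involves at most one block per message. Let $S$ be the set of messages read by a given server.

Given $W$, the event $S\cap W=\emptyset$ has probability $1/N$ and is independent of $S\setminus W$. By privacy, the law of $S$ is the same for all demands. Thus, for disjoint $D$-sets $W$ and $W'$,
$$\mathbb P(S\cap W=\emptyset)=\frac1N,\qquad \mathbb P\big(S\cap(W\cup W')=\emptyset\big)=\frac1{N^2}.$$
Average these identities over $W$ and $W'$, and let $K\to\infty$. The first two moments of $(1-|S|/K)^D$ tend to $1/N$ and $1/N^2$. So $|S|/K\to p^*$ in probability, and $\rho\to Np^*/L$. This completes the proof of Theorem 1. ∎

## V. Proof of Theorem 2

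For large $D$, achievability follows from Theorem 1. For the converse, we assign a cost to each answer size and bound that cost from below. Put
$$\lambda:=-\frac1{\psi_r'(p^*)},\qquad c(x):=\min_{p\ge0}\big(p+\lambda\psi_x(p)\big)\quad(0\le x\le3r).$$
Since $\psi_r$ is convex,
$$c(r)=p^*+\lambda r/N.\tag{12}$$
The function $c$ is nondecreasing, and $c(0)=0$. Between consecutive integers it is a minimum of affine functions of $x$, and hence is concave there.

### A. Estimating the Cost

In this subsection $D\to\infty$, and $\Lambda:=\ln D$. For fixed $k$ and $Dp=O(\Lambda)$,
$$\mathbb P(\mathrm{Bin}(D,p)=k)=(1+o(1))\,e^{-Dp}(Dp)^k/k!.$$
The following two estimates therefore hold uniformly for $\frac14\le x\le3r$. If $Dp=\alpha\Lambda$ with $\alpha>0$ fixed, then $\psi_x(p)=D^{-\alpha+o(1)}$. If $Dp=(1+o(1))\Lambda$, then
$$\psi_x(p)=(1+o(1))\,w(x)e^{-Dp},\qquad w(x):=\sum_{k\ge0}(x-k)^+\frac{\Lambda^k}{k!}.$$

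Since $r/N=\Theta(1/D)$, the first estimate gives $Dp^*=(1+o(1))\Lambda$. This proves the last assertion of the theorem. Furthermore,
$$-\psi_r'(p^*)=D\,\mathbb P(\mathrm{Bin}(D-1,p^*)\le r-1)=(1+o(1))Dr/N,$$
so $\lambda\to L/r^2$.

The first estimate and the monotonicity of $\psi_x$ now show that the minimizer defining $c(x)$ has $Dp=(1+o(1))\Lambda$. Minimizing $v+(1+o(1))D\lambda w(x)e^{-v}$ over $v=Dp$ yields
$$Dc(x)=\Lambda+\ln(\lambda w(x))+1+o(1)\qquad(\tfrac14\le x\le3r).\tag{13}$$
In particular, $c(x)=(1+o(1))\Lambda/D$ throughout this range.

Let $\eta:=\Lambda^{-2/3}$, and define
$$T(x):=\big(1-(1-\eta)(x/r-1)\big)^+,\qquad\varphi(x):=\frac{Nx\,T(x)}{M+x}.$$
For large $D$, both functions vanish on $x\ge3r$.

**Lemma 5.** *For all large $D$, we have $c(x)\ge c(r)\varphi(x)$ on $[0,3r]$.*

*Proof.* With $y=x/r-1$, the identity $M+r=Nr$ gives
$$\varphi(x)=\frac{(1+\eta y-(1-\eta)y^2)^+}{1+y/N}.$$
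We consider five ranges.

1. For $y\ge2\eta$, we have $\varphi(x)\le1$ and $c(x)\ge c(r)$.

2. For $0\le y\le2\eta$, we have $\varphi(x)\le1+\eta y$. Since $\eta\Lambda\to\infty$, the ratio $w(r+2\eta r)/w(r)$ tends to infinity. So (13) gives $c(r+2\eta r)-c(r)\ge1/D$. By concavity, $c(x)-c(r)\ge y/(2\eta D)$. This is at least $c(r)\eta y$, because $\eta^2\Lambda\to0$.

3. For $r-\frac12\le x\le r$, we have $\varphi(x)\le1-\eta|y|/2$, because $1/N=o(\eta)$. Since $w(r-\frac12)/w(r)\to\frac12$, equation (13) and concavity give $c(r)-c(x)=O(|y|/D)$. This is at most $c(r)\eta|y|/2$, because $\eta\Lambda\to\infty$.

4. For $\frac14\le x\le r-\frac12$, we have $\varphi(x)\le1-\frac1{4r^2}+o(1)$, while $c(x)=(1+o(1))c(r)$.

5. For $0\le x\le\frac14$, we have $\varphi(x)\le2Nx/M\le3x$. By concavity, $c(x)\ge4x\,c(\frac14)\ge3x\,c(r)$. ∎

### B. Completing the Converse

Fix $D$ large enough for Lemma 5, with $D\ge3r$. Consider protocols on any number of servers, with $K\to\infty$ and $\limsup\Delta\le r$. The symbol $N$ still denotes $M/r+1$, while sums over $n$ run over all servers.

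Apply (8), then (11) with $x=b_n$ whenever $b_n\le3r$, and then Lemma 5. This gives
$$L\rho+\lambda\Delta\ge\mathbb E\sum_n\Big(\frac{|S_n|}K+\lambda(b_n-z_n)^+\Big)\ge c(r)\,\mathbb E\sum_n\varphi(b_n)-\frac{\lambda D^2(M+\Delta)}K.$$

Let $e=\sum_ne_n$. By Lemma 3, $\mathbb Ee\to0$ and $b_n\le\delta+e$. The function $\varphi(x)/x$ is nonincreasing, and $0\le T\le2$. Therefore
$$\sum_n\varphi(b_n)\ge\frac{N(M+\delta)\,T(\delta+e)}{M+\delta+e}\ge N\Big(T(\delta+e)-\frac{2e}M\Big).$$
Since $T$ is convex and nonincreasing, $\mathbb ET(\delta+e)\ge T(\Delta+\mathbb Ee)\ge1-o(1)$. Combining these bounds with (12),
$$L\rho+\lambda r\ge Nc(r)-o(1)=Np^*+\lambda r-o(1).$$
This completes the proof of Theorem 2. ∎

## VI. Proof of Theorem 3

Write $\theta=D/K$, $h=h_\theta$, and $\ell=\ln M$. We have $h(1)=h'(1)=0$, and $h''(a)=1/(a(a-\theta))$ is positive and decreasing. Hence
$$\tfrac12(a-1)h'(a)\le h(a)\le(a-1)h'(a),\qquad(a-1)h''(a)\le h'(a).\tag{14}$$
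Also $h_0\le h\le2h_0$, so $a/2-1\le h(a)\le2a$. Together with (4) and $r=O(\ell)$, these bounds show that $\rho_0$ is bounded away from $1$ and that
$$r\rho_0=\Theta(\ell)=o(D).\tag{15}$$

### A. Proposed Scheme

Set
$$\varepsilon=\ell^{-1/2},\qquad a=(1+\varepsilon)\rho_0,\qquad s=\lceil ar/\theta\rceil,\qquad N=\lceil M/r\rceil+1.$$
By (15), $s\le K$ for large $D$. We use $N$ main servers and two auxiliary servers. Let $r_n=r$ for $n<N$, and let $r_N=M-(N-2)r\in[r]$.

Define $\nu$ as in Section IV-A, except that the selected messages now form a uniform $s$-subset of $[K]$.

**Step 1:** The user draws $(U,V)$ from $\nu$ and sets $V_1=\dots=V_N=V$.

Suppose that $\operatorname{rank}V=r$. Let $V_1'$ have no columns. For $n\ge2$, let $V_n'$ consist of $r_n$ columns of $V$ whose first $r_n$ rows form an invertible matrix. These matrices have $M$ columns in total. In (5), the equation for $n=1$ forces $u=0$, and the others then force $x_n=0$. So Lemma 2 provides $g_1,\dots,g_N$. The auxiliary servers receive empty queries.

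If $\operatorname{rank}V<r$, the user takes every $g_n$ to be the identity. The auxiliary servers then receive $C$ and $C+E_W$. Here $C$ is a fresh uniform $M\times KL$ matrix, and $E_W$ is the matrix that selects the demand blocks.

In both cases, main server $n$ receives the query (7), with one independent uniform $g\in\Gamma$.

**Step 2:** Main server $n$ returns the first $r_n$ combinations of its query. An auxiliary server returns all combinations of its query.

**Step 3:** If $\operatorname{rank}V=r$, the user decodes by (6). Otherwise, the user subtracts the two auxiliary answers.

Thus decoding always succeeds. As before, $g_ng$ is uniform and independent of $(U,V)$, so each main query has law $\nu$. The probability $\pi:=\mathbb P(\operatorname{rank}V<r)$ does not depend on $W$, so the auxiliary queries are private too.

It remains to bound $\pi$. Let $z$ be the number of selected demand messages, and let $t=(a-\theta)/(1-\theta)$. For large $D$ we have $1<t\le2a\le q$. A union bound over the possible vectors in the left kernel of $V$ gives
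$$\mathbb P(\operatorname{rank}V<r\mid z)\le\min\{1,q^{r-z}\}\le t^{r-z}.$$
By Maclaurin's inequality, the mean product over the $s$-subsets of $K$ nonnegative numbers is at most the $s$th power of their average. Hence
$$\mathbb Et^{-z}\le(1-\theta+\theta/t)^s=(a/t)^s.$$
Convexity and $h(1)=0$ give $h(a)\ge(1+\varepsilon)h(\rho_0)$. Using (3) and (4), we obtain
$$\pi\le t^r(a/t)^{ar/\theta}=e^{-rh(a)}\le M^{-1-\varepsilon}.$$

The main servers return $M+r$ blocks, so $\Delta\le r+2M\pi=r+o(1)$. Finally,
$$\rho\le\frac{Ns}{KL}+2\pi=(1+o(1))\rho_0.$$
This proves part (ii).

### B. Converse

We first show that the tail exponent used above cannot be improved.

**Lemma 6.** *Let $\mu=\theta s=O(\ell)$, $x>0$, and $a\ge1$, with $\mu\le ax$. Then, uniformly in these parameters,*
$$\mathbb P(|W\cap[s]|\le x)\ge\exp\big(-xh(a)-o(\ell)\big).$$

*Proof.* The case $s=0$ is trivial. Otherwise, replace $x$ by $\min\{x,\mu\}$ and then $a$ by $\mu/x$. This only strengthens the claim, so we may assume $\mu=ax$.

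Let $k=\lfloor x\rfloor$. Since $s/K=\mu/D\to0$,
$$\begin{aligned}
\mathbb P(|W\cap[s]|=k)&=\binom sk\prod_{i=0}^{k-1}\frac{D-i}{K-i}\prod_{i=0}^{s-k-1}\frac{K-D-i}{K-k-i}\\
&\ge\binom sk\,\theta^k\Big(1-\frac kD\Big)^k\Big(1-\theta-\frac\mu{K-s}\Big)^{s-k}\\
&\ge e^{-O(\mu^2/D)}\,\mathbb P(\mathrm{Bin}(s,\theta)=k).
\end{aligned}$$
Here $\mu^2/D=o(\ell)$. The standard Stirling bound [18, Ch. 10, Lemma 7] gives
$$\mathbb P(\mathrm{Bin}(s,\theta)=k)\ge\frac{e^{-F(k)}}{\sqrt{8k+1}},\qquad F(y):=y\ln\frac y\mu+(s-y)\ln\frac{s-y}{s-\mu}.$$
By (3), $F(x)=xh(a)$. On $(0,\mu]$ we have $-F'(y)\le\ln(2\mu/y)$, because $\theta\le\frac12$. Integrating over $[k,x]$ gives $F(k)-F(x)\le1+\ln(1+2\mu)=o(\ell)$. Since also $\ln(8k+1)=o(\ell)$, the lemma follows. ∎

For $x>0$, define $f(x)>1$ by $x\,h(f(x))=\ell$. By (14), $hh''\le(h')^2$, so $\ell/h$ is convex and decreasing. Its inverse $f$ is therefore convex, and lies above its tangent at $r$:
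$$f(x)\ge\tau(x):=\rho_0-\sigma\Big(\frac xr-1\Big),\qquad\sigma:=\frac{h(\rho_0)}{h'(\rho_0)}.$$
By (14), $(\rho_0-1)/2\le\sigma\le\rho_0$. Thus $\tau(x)\le2\rho_0$ for $x\ge0$, and $\tau(x)>0$ only if $x=O(r)$.

Fix $\varepsilon\in(0,\frac12)$, and put $\mu_n=\theta|S_n|$. Call the query $Q_n$ *light* if
$$\mu_n<(1-\varepsilon)\,b_n\tau(b_n).$$
For a light query, (15) gives $\mu_n=O(\ell)$, and hence $|S_n|\le K$. Apply (10), and then Lemma 6 with $x=(1-\varepsilon)b_n$ and $a=f(b_n)$. This yields
$$\mathbb E[(b_n-z_n)^+\mid Q_n]\ge\varepsilon b_n\,M^{-1+\varepsilon-o(1)}.$$
By (8) and $\Delta=O(\ell)$, the expected sum of $b_n$ over light queries is at most $\Delta M^{1-\varepsilon+o(1)}=o(M)$. By Lemma 3, the expected sum of $b_n$ over indices with $e_n>\varepsilon b_n$ is at most $\Delta/\varepsilon=o(M)$. Let $R$ be the sum of $b_n$ over indices of either kind, so that $\mathbb ER=o(M)$.

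For every other index, (9) gives $b_n\le\delta/(1-\varepsilon)$. Since its query is not light,
$$\mu_n\ge(1-\varepsilon)\,b_n\Big(\tau\big(\tfrac{\delta}{1-\varepsilon}\big)\Big)^+.$$
The values $b_n$ of these indices sum to at least $M-R$. Hence
$$\sum_n\mu_n\ge(1-\varepsilon)M\,\tau\big(\tfrac\delta{1-\varepsilon}\big)-2\rho_0R.$$
The left side has expectation $\rho M$, and $\tau$ is affine. Taking expectations gives
$$\rho\ge(1-\varepsilon)\rho_0-\sigma\Big(\frac\Delta r-1+\varepsilon\Big)-o(\rho_0)\ge(1-2\varepsilon-o(1))\rho_0.$$
Letting $\varepsilon\to0$ proves part (i) and completes the proof of Theorem 3. ∎

## VII. Numerical Results

The table lists the minimum limiting access $Np^*$ for $L=1$, $N=D/r+1$ servers, and a download of $D+r$ messages. The entries are rounded values obtained from (1), and all lie in the range where Theorem 1 is exact.

| | $r=1$ (scheme of [5]) | $r=2$ | $r=3$ | $r=4$ |
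|---|---|---|---|---|
| $D=12$ | 2.50 | 1.51 | 1.23 | 1.11 |
| $D=60$ | 4.04 | 2.32 | 1.78 | 1.53 |
| $D=600$ | 6.38 | 3.61 | 2.72 | 2.28 |

For $D=600$, moving from $r=1$ to $r=4$ raises the download by about half a percent. It lowers the amount read by about 64 percent, and the number of servers from 601 to 151.
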